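\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\inner}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\qin}{q^{\mathrm{in}}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\ukappa}{\underline{\kappa}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gr}{Gr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Splitting with backward, forward and proximal-Newton steps:\\
strong convergence and an optimal rate for each operator}
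\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composite monotone inclusions with $n$ terms, each of which is the sum of a
maximal monotone, a Lipschitz, a cocoercive and a smooth operator. Alves proved weak
convergence, without a rate, of a projective splitting algorithm that handles the smooth
operators by proximal-Newton steps and a bisection. Under the same assumptions, we give
a splitting algorithm without bisection that converges strongly and evaluates each
single-valued operator at its own optimal rate. It reaches a residual $\varepsilon$ with
$O(\varepsilon^{-2/5})$ evaluations of each smooth operator and its derivative, and
$O(\varepsilon^{-1})$ evaluations of the other operators. For any operator that is the
gradient of a convex function, these bounds improve to $O(\varepsilon^{-2/7})$ and
$O(\varepsilon^{-1/2})$. Apart from an additive logarithm, the number of evaluations of
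an operator is bounded in terms of its own constant, $\varepsilon$ and the distance to the
solution set.
\end{abstract}

\section{Introduction}\label{sec:int}

This paper is about finding a point $z$ such that
\begin{align}\label{eq:prob}
0\in\sum_{i=1}^n G_i^*\,T_i(G_iz),\qquad T_i:=A_i+B_i+C_i+D_i .
\end{align}
Here $G_i$ is bounded and linear, with $G_n=I$, and $A_i$ is maximal monotone. The other
operators are single-valued and monotone: $B_i$ is $\ell_i$-Lipschitz, $C_i$ is
$\beta_i$-cocoercive, and $D_i$ has an $m_i$-Lipschitz derivative.

Alves~\cite{alves} solved \eqref{eq:prob} by a projective splitting algorithm. It
evaluates $G_i$, $B_i$ and $C_i$ and takes \emph{proximal-Newton steps}, that is,
resolvents of $A_i$ plus a linearization of $D_i$. The main theorem
\cite[Theorem 4.7]{alves} states that the iterates converge weakly. It gives no rate, the
stepsizes are found by bisection, and each $D_i$ is linearized anew at every iteration. It
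therefore leaves open what is gained by using second-order information inside a splitting
method. We answer this question.

\medskip\noindent
{\bf Extended solutions and residuals.}
Write $w_n:=-\sum_{i<n}G_i^*w_i$. The solutions of \eqref{eq:prob} are the first
entries of the points in the extended-solution set~\cite{acs,es}
\begin{align}\label{eq:S}
\mathcal S:=\{(z,w_1,\dots,w_{n-1})\mid w_i\in T_i(G_iz),\ i=1,\dots,n\}.
\end{align}
As in the saddle form of B\`ui and Combettes~\cite{bc}, we give each $T_i$ its own
variable $x_i$, with $z=x_n$. For $q=(x_1,\dots,x_n,w_1,\dots,w_{n-1})$ let
\begin{align}\label{eq:T}
\bT(q):=\Big\{\big((y_i-w_i)_{i\le n},\ (x_i-G_ix_n)_{i<n}\big)\ \Big|\
y_i\in T_i(x_i),\ i=1,\dots,n\Big\}.
\end{align}
The set of zeros of $\bT$ is $\ZZ=\{(G_1z,\dots,G_nz,w)\mid(z,w)\in\mathcal S\}$.
An \emph{$\varepsilon$-solution} is a point $q$ together with a vector $r\in\bT(q)$
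such that $\norm r\le\varepsilon$. We denote by $R$ the distance from the starting point
to $\ZZ$.

\medskip\noindent
{\bf Main contributions of this work.}
Theorem~\ref{th:main} shows that Algorithm~\ref{alg:main} below has the following
properties under the assumptions of~\cite{alves}.
\begin{enumerate}
\item It converges \emph{strongly} to the point of $\ZZ$ nearest to the starting point.
\item It has no bisection or backtracking loop. A proximal-Newton step costs at most
two resolvents.
\item Without knowing $R$ or $\varepsilon$, it finds an $\varepsilon$-solution within
\emph{all} of the following evaluation counts at once, up to an absolute constant factor
and an additive logarithm.
\end{enumerate}
\begin{center}
\begin{tabular}{lcc}
\toprule
operator & in general & if it is a gradient\\
\midrule
$D_i$ and $D_i'$ & $(m_iR^2/\varepsilon)^{2/5}$ & $(m_iR^2/\varepsilon)^{2/7}$\\[1mm]
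$C_i$ & $R/(\beta_i\varepsilon)$ & $(R/(\beta_i\varepsilon))^{1/2}$\\[1mm]
$B_i$ & $\ell_iR/\varepsilon$ & $(\ell_iR/\varepsilon)^{1/2}$\\[1mm]
$G_i$ and $G_i^*$ & $(\sum_j\norm{G_j}^2)^{1/2}R/\varepsilon$ & \\
\bottomrule
\end{tabular}
\end{center}
The last column applies operator by operator, so \eqref{eq:prob} need not be a
minimization problem. For the exponent $2/7$, the linearization in the proximal-Newton step
carries a scalar weight; see \eqref{eq:res}. Each exponent in the table is already optimal
for problems containing only the operator in question (Remark~\ref{rm:lower}). In
particular, the presence of first-order terms and of linear coupling does not
worsen the second-order rate of any $D_i$.

Our algorithm uses the same kinds of steps as that of~\cite{alves}, but it is not a
projection method. We prove no rate for the algorithm of~\cite{alves} itself.

\medskip\noindent
{\bf Splitting, second-order and sliding algorithms.}
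For projective splitting without Newton steps, Machado~\cite{machado} obtained pointwise
$O(k^{-1/2})$ and ergodic $O(k^{-1})$ rates for two operators. Johnstone and
Eckstein~\cite{je} obtained rates for minimization and under strong monotonicity. A strongly
convergent inexact version, with a complexity analysis, is given in~\cite{anm}. Anchored
first-order methods reach a residual $\varepsilon$ in $O(\varepsilon^{-1})$
iterations~\cite{coz,yr}. They require the single-valued part to be Lipschitz and evaluate all
of it at every iteration.

For one smooth operator, the Newton proximal extragradient method of Monteiro and
Svaiter~\cite{ms} needs $O(\varepsilon^{-1})$ iterations in the pointwise sense and
$O(\varepsilon^{-2/3})$ in the ergodic sense; its search was removed in~\cite{aps}. The
optimal exponent $2/5$ was found recently by Jiang and Yoon~\cite{jy}, H.~Zhang et
al.~\cite{hz} and X.~Zhang et al.~\cite{xz}, the last without a logarithmic factor. These
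are not splitting methods for \eqref{eq:prob}. For example, if the method of~\cite{jy} is
applied to $\bT$, each subproblem couples all the operators $A_i$, $B_i$, $C_i$ and $G_i$.

Separate counts for different oracles are the subject of sliding methods~\cite{lan,lo}.
The closest to ours is the recursive first-order method of Kovalev and Borodich~\cite{kb}
(see also~\cite{ng}). It bounds a gap function, with a factor $6^n$ for $n$ components.
Kamzolov, Gasnikov and Dvurechensky~\cite{kgd} separate higher-order oracles, up to
logarithmic factors, for minimizing a sum of convex functions. We know of no earlier method
that separates first- and second-order oracles at the optimal rates for monotone inclusions.

Several ingredients come from earlier work. Giving each component a rescaled model, a
proximal center and an extragradient correction follows~\cite{kb,lo}. Linearizing at an
extrapolated point is the source of the exponent $2/5$ in~\cite{jy}. Lemma~\ref{lm:epoch}
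is a relative-error estimate in the style of~\cite{ms,ss}, and the outer loop is Tikhonov
regularization with a decreasing parameter, as in~\cite{ams}. The new step is to apply
sliding to the \emph{velocity} of a homotopy path. Each operator then satisfies an energy
inequality on its own time grid, and these inequalities can simply be added.

\medskip\noindent
{\bf Organization of the paper.}
Section~\ref{sec:pre} contains three lemmas. Section~\ref{sec:alg} states the
algorithm, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:two},
which is independent of the others, treats the procedure that replaces the bisection.

\medskip\noindent
{\bf General notation.}
All spaces are real Hilbert spaces, and products carry the usual inner product. We write
$\Gr(T)$ for the graph of $T$, $J_T:=(T+I)^{-1}$ for its resolvent, and
$D_{(x)}(y):=D(x)+D'(x)(y-x)$. We use three standard facts about a maximal monotone
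operator~\cite{book}. Its resolvent is everywhere defined and nonexpansive. Its graph is
sequentially closed in the weak$\times$strong topology. Its sum with an everywhere
defined continuous monotone map is maximal monotone.

\section{Basic results}\label{sec:pre}

The first lemma is the usual Taylor estimate; see, e.g., \cite[Lemma 2.3]{alves}.

\begin{lemma}\label{lm:taylor}
If $D:\HH\to\HH$ has an $m$-Lipschitz derivative, then
$\norm{D(y)-D_{(x)}(y)}\le\frac m2\norm{y-x}^2$ for all $x,y\in\HH$.
\end{lemma}

Our algorithm has a clock $t$ that runs from $1$ down to $0$. For
$N\in\{1,2,4,8,\dots\}$ and $t\in(0,1]$ let
\[
\Gamma_N:=\{(j/N)^2\mid j=0,\dots,N\},\qquad
\gap_N(t):=t-\max\{t'\in\Gamma_N\mid t'<t\}.
\]

\begin{lemma}\label{lm:grid}
Let $N\le N'$ be powers of $2$, let $t\in(0,1]$ and let $s=\gap_N(t)$.
\begin{itemize}
\item[\emph{(a)}] $\Gamma_N\subset\Gamma_{N'}$, and $\gap_N(t-\tau)=s-\tau$ for $0\le\tau<s$.
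\item[\emph{(b)}] $0<s\le t$, $s\le2/N$ and $s^2/t\le4/N^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (a) is immediate. If $t-s=(j/N)^2$, then $j/N<\sqrt t\le(j+1)/N$. Hence
$s=(\sqrt t-j/N)(\sqrt t+j/N)\le2\sqrt t/N$, which gives (b).
\end{proof}

The next lemma extends the monotonicity inequality to paths that move only part of the way
toward points of the graph. It will let us discard a model of an operator at any moment.
The computation in case (a) is the one behind the transportation formula for
enlargements~\cite{bss}.

\begin{lemma}\label{lm:path}
Let $F:\HH\tos\HH$ be monotone and $(x_0,g_0)\in\Gr(F)$. For $l=0,\dots,K-1$ let
$0<\tau_l\le s_l\le h_l$, $v_l\in\HH$, $p_l\in F(x_l+s_lv_l)$ and
\[
x_{l+1}=x_l+\tau_lv_l,\qquad g_{l+1}=g_l+\frac{\tau_l}{h_l}(p_l-g_l).
\]
Suppose that $h_{l+1}=h_l-\tau_l$ whenever $\tau_l<h_l$ and $l<K-1$, and that either
\begin{itemize}
\item[\emph{(a)}] $s_l=h_l$ for all $l$, or
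\item[\emph{(b)}] $F=\nabla\phi$ for a differentiable convex function $\phi$ on $\HH$.
\end{itemize}
Then $\sum_{l<K}\inner{g_{l+1}-g_l}{v_l}\ge0$. Moreover, $(x_{l+1},g_{l+1})\in\Gr(F)$
whenever $\tau_l=h_l$.
\end{lemma}
\begin{proof}
If $\tau_l=h_l$, then $s_l=\tau_l$ and $g_{l+1}=p_l$, which proves the last claim. By
cutting the sum after each such index, we may assume that $\tau_l<h_l$ for $l<K-1$. Put
\[
h_K:=h_{K-1}-\tau_{K-1},\qquad S_l:=\sum_{j<l}\inner{g_{j+1}-g_j}{v_j},\qquad
y_l:=x_l+s_lv_l .
\]
In the induction steps below, $\theta:=\tau_l/h_l$. Thus $h_{l+1}=(1-\theta)h_l$ and
$g_{l+1}=(1-\theta)g_l+\theta p_l$.

(a) We show by induction that $S_l\ge0$ and
\begin{align}\label{eq:inda}
h_lS_l+\inner{p-g_l}{y-x_l}\ge0\qquad\forall(y,p)\in\Gr(F).
\end{align}
For $l=0$ this is monotonicity. Assume it for $l$, and let $c:=\inner{p_l-g_l}{y_l-x_l}$.
By \eqref{eq:inda} at $(y_l,p_l)$,
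\[
h_lS_{l+1}=h_lS_l+\theta c=(1-\theta)h_lS_l+\theta(h_lS_l+c)\ge0 .
\]
Since $x_{l+1}=(1-\theta)x_l+\theta y_l$, we have
\[
\inner{p-g_{l+1}}{y-x_{l+1}}
=(1-\theta)\inner{p-g_l}{y-x_l}+\theta\inner{p-p_l}{y-y_l}-\theta(1-\theta)c .
\]
Add $h_{l+1}S_{l+1}=(1-\theta)(h_lS_l+\theta c)$. The terms in $c$ cancel, and what remains
is nonnegative by \eqref{eq:inda} and monotonicity.

(b) Let $E(x,g):=\phi(x)+\phi^*(g)-\inner xg$, where $\phi^*$ is the convex conjugate.
This function is nonnegative, convex in each argument, and zero on $\Gr(F)$. We show by
induction that $S_l\ge0$ and $h_lS_l\ge E(x_l,g_l)$, which is clear for $l=0$. Since
$E(y_l,p_l)=0$ and $\tau_l/s_l\ge\theta$, convexity gives
$E(x_{l+1},p_l)\le(1-\theta)E(x_l,p_l)$. Therefore
\begin{align*}
h_lS_{l+1}&\ge E(x_l,g_l)+\tau_l\inner{p_l-g_l}{v_l}\\
&=E(x_{l+1},g_l)+E(x_l,p_l)-E(x_{l+1},p_l)
\ge E(x_{l+1},g_l)+\theta E(x_l,p_l)\ge0 .
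\end{align*}
Multiplying by $1-\theta$ and using the same bound again, we get
\[
h_{l+1}S_{l+1}\ge(1-\theta)E(x_{l+1},g_l)+\theta E(x_{l+1},p_l)\ge E(x_{l+1},g_{l+1}).
\qedhere
\]
\end{proof}

\section{The problem and the main algorithm}\label{sec:alg}

Let $\HH_0,\dots,\HH_n$ be real Hilbert spaces with $\HH_n=\HH_0$. We keep the first six
assumptions of~\cite{alves} on \eqref{eq:prob}. For $i=1,\dots,n$:
\begin{itemize}
\item[(A1)] $G_i:\HH_0\to\HH_i$ is linear and bounded, and $G_n=I$.
\item[(A2)] $A_i:\HH_i\tos\HH_i$ is maximal monotone.
\item[(A3)] $B_i:\HH_i\to\HH_i$ is monotone and $\ell_i$-Lipschitz, with $\ell_i\ge0$.
\item[(A4)] $C_i:\HH_i\to\HH_i$ is $\beta_i$-cocoercive, with $\beta_i\in(0,\infty]$.
In particular, it is monotone and $\beta_i^{-1}$-Lipschitz.
\item[(A5)] $D_i:\HH_i\to\HH_i$ is monotone and has an $m_i$-Lipschitz derivative, with
$m_i\ge0$.
\item[(A6)] Problem \eqref{eq:prob} has a solution.
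\end{itemize}

Let $\KK$ be the product space of the vectors $q=(x_1,\dots,x_n,w_1,\dots,w_{n-1})$. We
call the position of $x_i$ \emph{block $i$} and that of $(w_1,\dots,w_{n-1})$ the \emph{dual
block}. Block $i$ of $v\in\KK$ is written $v_i$ or $[v]_i$. Define
\begin{align*}
\bA(q)&:=A_1(x_1)\times\dots\times A_n(x_n)\times\{0\},\\
L(q)&:=(-w_1,\dots,-w_n,\ x_1-G_1x_n,\dots,x_{n-1}-G_{n-1}x_n).
\end{align*}
With $Ux:=(x_i-G_ix_n)_{i<n}$ we have $L(x,w)=(-U^*w,Ux)$. Hence $L$ is skew-adjoint and
$\norm L^2=\norm{UU^*}\le\sum_{i=1}^n\norm{G_i}^2$. One evaluation of $L$ applies each $G_i$
and $G_i^*$ once.

The \emph{components} of the problem are the members of $\FF:=\bigcup_i\FF_i$, where
$\FF_i:=\{L,B_i,C_i,D_i\}$. Components are distinguished by name, even if they coincide as
maps. A component $F$ acts on a subspace $\KK_F$, which is $\KK$ for $L$ and block $i$ for
$B_i,C_i,D_i$. We let $P_F$ be the orthogonal projection onto $\KK_F$ and write $F(q)$ for
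$F(P_Fq)\in\KK_F$. Then
\[
\bT=\bA+\sum_{F\in\FF}F .
\]
So $\bT$ is maximal monotone, and $\ZZ$ is nonempty, closed and convex.

The $D_i$ are the \emph{Newton components}. The others are the \emph{forward components},
with Lipschitz constants $\lambda_{B_i}:=\ell_i$, $\lambda_{C_i}:=\beta_i^{-1}$ and any
$\lambda_L\ge\norm L$. Finally, fix a possibly empty set $\GG\subset\FF$ of components
known to be gradients of convex functions. For the minimization problems considered
in~\cite{alves}, $\GG$ may contain every $C_i$ and $D_i$.

The main algorithm is a sequence of \emph{stages}. A stage receives a point $q$ whose residual
for a regularized inclusion is $u$. It moves $q$ along a polygonal path, with a velocity $v$
chosen so that a model of this residual decreases linearly from $u$ to $0$. Each component $F$
keeps a running value $g_F$ and a prediction $\zeta_F$ of the velocity. Its model stays fixed
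during a time interval called an \emph{epoch} of $F$, and $F$ is evaluated only when one of its
epochs opens or closes.

Given $\mu>0$ and $u\in\KK$, put $\eta:=\mu/16$. Let $N_F$ be the least number in
$\{1,2,4,\dots\}$ such that
\begin{align}\label{eq:budget}
\lambda_F\sigma_F\le\eta\quad(F\text{ forward}),\qquad
8m_i\norm u\sigma_F\le\eta^2N_F^{3/2}\quad(F=D_i),
\end{align}
where $\sigma_F:=2/N_F$ if $F\notin\GG$ and $\sigma_F:=4/N_F^2$ if $F\in\GG$. Also put
\begin{align}\label{eq:par}
\bar N_i:=\max_{F\in\FF_i}N_F,\qquad \ukappa_i:=\eta N_{D_i}/4,\qquad
\gamma_i:=5m_i\sigma_{D_i}.
\end{align}
The procedure $\mathtt{TwoSolve}(\Psi,\zeta,\ukappa,\gamma)$ of Section~\ref{sec:two} uses
at most two resolvents of a maximal monotone operator $\Psi$. It returns $(\kappa,v)$ with
$\kappa\ge\ukappa$ and $0\in\Psi(v)+\kappa(v-\zeta)$.

\begin{algo}[$\mathtt{Stage}(\mu,q,a,u)$, where $a\in\bA(q)$]\label{alg:stage}
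If $u=0$, return $(q,a)$. Otherwise set $t=1$, and set $g_F=F(q)$ and $\zeta_F=0$ for all
$F\in\FF$. Repeat Steps 1--4 until $t=0$, and then return $(q,a)$.
\begin{enumerate}
\item \emph{Open.} For each $F$ with no open epoch, open one by setting
\[
t_F=t,\quad \xi_F=P_Fq,\quad s_F=\gap_{N_F}(t),\quad
h_F=\begin{cases}s_F,&F\notin\GG,\\ t,&F\in\GG,\end{cases}\quad \omega_F=0,\quad b_F=0 .
\]
For $y\in\KK_F$ define
\[
\Phi_F(y)=\frac{F(\xi_F+s_Fy)-g_F}{h_F},\qquad
M_F(y)=\begin{cases}\Phi_F(\zeta_F),&F\text{ forward},\\
\Phi_F(\zeta_F)+\Phi_F'(\zeta_F)(y-\zeta_F),&F\text{ Newton}.\end{cases}
\]
If $F$ is forward, set $\kappa_F=\eta/s_F$.

\item \emph{Solve.} Write $f_F:=M_F(P_Fv)+\kappa_F(P_Fv-\zeta_F)$. For each $i$ such that
a member of $\FF_i$ has just opened an epoch, let $s=\gap_{\bar N_i}(t)$ and
\begin{align*}
\Psi_i(y)={}&\frac{A_i(x_i+sy)-a_i}{s}+u_i+\mu y+M_{D_i}(y)\\
&+\sum_{F\in\{L,B_i,C_i\}}\big([\Phi_F(\zeta_F)]_i+\kappa_F(y-[\zeta_F]_i)\big),
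\end{align*}
where $x_i$ is block $i$ of the current $q$. Set
\[
(\kappa_{D_i},v_i)=\mathtt{TwoSolve}(\Psi_i,\zeta_{D_i},\ukappa_i,\gamma_i),\qquad
\alpha_i=-u_i-\mu v_i-\sum_{F\in\FF_i}[f_F]_i .
\]
For the other $i$, keep $\kappa_{D_i}$, $v_i$ and $\alpha_i$. In the dual block, set
$\alpha$ to $0$ and choose $v$ so that $u+\mu v+f_L$ vanishes there.

\item \emph{Advance.} Let
$\tau=\min_{F\in\FF}\min\{t-(t_F-s_F),\ (\eta-\omega_F)/\kappa_F\}$. Update
\begin{gather*}
q\leftarrow q+\tau v,\qquad a\leftarrow a+\tau\alpha,\qquad t\leftarrow t-\tau,\\
\omega_F\leftarrow\omega_F+\tau\kappa_F,\qquad
b_F\leftarrow b_F+\tau\kappa_F(P_Fv-\zeta_F)\qquad(F\in\FF).
\end{gather*}

\item \emph{Close.} For each $F$ with $t=t_F-s_F$ or $\omega_F=\eta$, close its epoch:
compute
\[
\tau_F=t_F-t,\qquad \bar v_F=\frac{P_Fq-\xi_F}{\tau_F},\qquad
\chi_F=\tau_F\big(\Phi_F(\bar v_F)-M_F(\bar v_F)\big),
\]
and update $g_F\leftarrow g_F+\tau_F\Phi_F(\bar v_F)$ and
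$\zeta_F\leftarrow\zeta_F+(b_F-\chi_F)/\eta$.
\end{enumerate}
\end{algo}

Let $\Lambda:=\lambda_L+\max_i(\ell_i+\beta_i^{-1})$ and $m:=\max_im_i$.

\begin{algo}[Main algorithm for \eqref{eq:prob}]\label{alg:main}
Choose any $\qin\in\KK$ and any $\hat\mu>0$ with $\hat\mu\ge4\Lambda$.
\begin{enumerate}
\item Let $\Pi(q):=\sum_{F\text{ forward}}F(\qin)+\sum_iD_{i\,(x_i^{\mathrm{in}})}(x_i)$,
with the $i$th term of the second sum placed in block $i$. Set
\[
(\mu_0,q^0)=\mathtt{TwoSolve}(\bA+\Pi,\qin,\hat\mu,2m),\qquad
a^0=-\Pi(q^0)-\mu_0(q^0-\qin).
\]
\item For $k=0,1,2,\dots$ set $r^k=a^k+\sum_{F\in\FF}F(q^k)$, $\mu_{k+1}=\mu_k/2$ and
\[
(q^{k+1},a^{k+1})=\mathtt{Stage}\big(\mu_{k+1},\,q^k,\,a^k,\ r^k+\mu_{k+1}(q^k-\qin)\big).
\]
\end{enumerate}
\end{algo}

\noindent
Three remarks explain the cost of these steps.
\begin{itemize}
\item[(i)] Since $M_L$ is constant, $[f_L]_i$ depends on $v$ only through $v_i$. The blocks in
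Step~2 of Algorithm~\ref{alg:stage} are therefore independent, and the dual block is given by
an explicit formula. The resolvent of $\bA+\Pi$ also splits into $n$ proximal-Newton steps.

\item[(ii)] Since $D_i$ is monotone, so are its derivatives. Thus $M_{D_i}$ is affine and monotone,
and $\Psi_i$ is maximal monotone. Solving
$0\in\Psi_i(v_i)+\kappa_{D_i}(v_i-\zeta_{D_i})$ is one proximal-Newton step. Indeed, put
$\tilde x=\xi_{D_i}+s_{D_i}\zeta_{D_i}$, $\theta=s_{D_i}/h_{D_i}$ and
$\rho=(\mu+\sum_{F\in\FF_i}\kappa_F)^{-1}$. Let $c_i$ be the value of
$u_i+\sum_{F\in\FF_i}[f_F]_i$ at $v_i=0$. The inclusion is then equivalent to
\begin{align}\label{eq:res}
x_i+sv_i=J_{\rho(A_i+\theta D_{i\,(\tilde x)})}
\big(x_i+\rho\,[a_i-sc_i+\theta D_{i\,(\tilde x)}(x_i)]\big).
\end{align}
If $D_i\notin\GG$, then $\theta=1$ and this is exactly the resolvent used in~\cite{alves}. If
$D_i\in\GG$, the linearization has a weight $\theta\in(0,1]$. If $D_i=0$, it is a backward
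step for $A_i$.

\item[(iii)] An epoch of $F$ costs two evaluations of $F$ and, for a Newton component, one
evaluation of $F'$. Steps 2 and 3 evaluate no component.
\end{itemize}

\section{Convergence analysis of Algorithm \ref{alg:main}}\label{sec:conv}

We first analyze one epoch (Lemma~\ref{lm:epoch}) and then one stage
(Proposition~\ref{pr:stage}). Lemma~\ref{lm:init} and Proposition~\ref{pr:outer} treat the
outer loop, and Theorem~\ref{th:main} collects the results.

A \emph{pass} is one execution of Steps 1--4 of Algorithm~\ref{alg:stage}. During a stage we
regard $v$, $\alpha$, $\kappa_F$ and $f_F$ as piecewise constant functions of the clock. All
integrals below are with respect to the clock, and they are finite sums over passes.

\begin{lemma}\label{lm:inv}
The following statements hold in every pass of Algorithm~\ref{alg:stage}.
\begin{itemize}
\item[\emph{(a)}] $\tau>0$, and at least one epoch closes. For each $F$ we have
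$t\ge t_F-s_F$, $\omega_F\le\eta$, $s_F\le h_F\le t_F$ and $s_F^2/h_F\le\sigma_F$.
\item[\emph{(b)}] After Step 2,
\begin{align}\label{eq:bal}
u+\mu v+\alpha+\sum_{F\in\FF}f_F=0 .
\end{align}
If block $i$ has just been solved, then $a_i+s\alpha_i\in A_i(x_i+sv_i)$ with
$s=\gap_{\bar N_i}(t)$.
\item[\emph{(c)}] After Step 2, $\kappa_{D_i}\ge\gamma_i\norm{v_i-\zeta_{D_i}}$. If
$\kappa_{D_i}>\ukappa_i$, then $\gamma_i\norm{v_i-\zeta_{D_i}}\ge\ukappa_i$.
\end{itemize}
\end{lemma}
\begin{proof}
At the start of Step 3, every epoch has $t>t_F-s_F$ and $\omega_F<\eta$. Hence (a) follows from
the choice of $\tau$ and Lemma~\ref{lm:grid}(b). For a block that has just been solved, (b) and
(c) follow from the definition of $\alpha_i$ and Proposition~\ref{pr:two}. If block $i$ is not
solved, no epoch of a member of $\FF_i$ closed in the previous pass. The quantities in (c) and in
block $i$ of \eqref{eq:bal} are then unchanged. The dual block of \eqref{eq:bal} holds by
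construction.
\end{proof}

\begin{lemma}\label{lm:epoch}
Consider an epoch of $F$, or an initial part of it that ends with a pass. Let $g,\zeta$ be the
values of $g_F,\zeta_F$ at its opening. Let $\bar v,g^+,\zeta^+$ be given by the formulas of
Step~4 at its end. With integrals over this interval, put
$\Theta:=\int\kappa_F\norm{P_Fv-\zeta}^2$. Then
\begin{align}
\int f_F&=g^+-g+\eta(\zeta^+-\zeta),\label{eq:imp}\\
\int\inner{f_F}{v}&\ge\inner{g^+-g}{\bar v}
+\frac\eta2\big(\norm{\zeta^+}^2-\norm\zeta^2\big)+W,\label{eq:work}
\end{align}
where $W\ge0$ if $F$ is forward and $W\ge\Theta/4$ if $F$ is a Newton component.
\end{lemma}
\begin{proof}
Drop the subscript $F$, write $v$ for $P_Fv$, and let $\tau$ be the length of the interval. Put
$d:=v-\zeta$ and $\bar d:=\bar v-\zeta$. Then
\[
\bar v=\frac1\tau\int v,\qquad b=\int\kappa d,\qquad \omega=\int\kappa\le\eta .
\]
Since $M$ is affine, $\int f=\tau M(\bar v)+b=\tau\Phi(\bar v)+b-\chi$, which is
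\eqref{eq:imp}. Since $M$ is also monotone, $y\mapsto\inner{M(y)}y$ is convex. By Jensen's
inequality,
\begin{align*}
\int\inner fv&\ge\tau\inner{M(\bar v)}{\bar v}+\inner b\zeta+\Theta\\
&=\inner{g^+-g}{\bar v}+\inner{b-\chi}\zeta+\Theta-\inner\chi{\bar d}.
\end{align*}
As $b-\chi=\eta(\zeta^+-\zeta)$, this is \eqref{eq:work} with
\[
W:=\Theta-\inner\chi{\bar d}-\frac{\norm{b-\chi}^2}{2\eta}.
\]

Let $F$ be forward. Then $\kappa=\eta/s$ is constant, so $\omega=\tau\eta/s$, $b=\omega\bar d$
and $\Theta\ge\omega\norm{\bar d}^2$. By Lemma~\ref{lm:inv}(a) and \eqref{eq:budget},
\[
\norm\chi\le\frac{\tau\lambda s}{h}\norm{\bar d}
=\frac{\lambda s^2}{h\eta}\,\omega\norm{\bar d}\le\omega\norm{\bar d}.
\]
Using $\omega\le\eta$, we obtain
\[
W\ge\omega\norm{\bar d}^2-\inner\chi{\bar d}-\frac{\norm{\omega\bar d-\chi}^2}{2\omega}
=\frac{\omega^2\norm{\bar d}^2-\norm\chi^2}{2\omega}\ge0 .
\]

Now let $F=D_i$. Lemmas~\ref{lm:taylor} and~\ref{lm:inv}(a) give
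$\norm\chi\le\tau\frac{m_i\sigma}2\norm{\bar d}^2$, and Lemma~\ref{lm:inv}(c) gives
$\frac{m_i\sigma}2\norm d\le\kappa/10$. By the Cauchy--Schwarz inequality,
$\norm b\le\int\kappa\norm d\le\sqrt{\eta\Theta}$. Jensen's inequality now yields
\[
\norm\chi\le\frac{m_i\sigma}2\int\norm d^2\le\frac{\sqrt{\eta\Theta}}{10},\qquad
\norm\chi\norm{\bar d}\le\frac{m_i\sigma}2\int\norm d^3\le\frac\Theta{10}.
\]
Hence $W\ge\big(1-\frac1{10}-\frac{121}{200}\big)\Theta\ge\Theta/4$.
\end{proof}

\begin{proposition}\label{pr:stage}
Let $\mu>0$, $a\in\bA(q)$ and $u\in\KK$. Then $\mathtt{Stage}(\mu,q,a,u)$ terminates. Let
$(q^+,a^+)$ be its output and $\Delta:=q^+-q$.
\begin{itemize}
\item[\emph{(a)}] Each $F\in\FF$ has at most $2N_F$ epochs, and at most $4\bar N_i$
resolvents \eqref{eq:res} are computed in block $i$.
\item[\emph{(b)}] We have $a^+\in\bA(q^+)$. The vector
$u^+:=u+\mu\Delta+a^+-a+\sum_F\big(F(q^+)-F(q)\big)$ satisfies
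\begin{align}\label{eq:stage}
\norm{u^+}^2\le\frac\mu2\big(-\inner u\Delta-\mu\norm\Delta^2\big).
\end{align}
\item[\emph{(c)}] Every point $q'$ produced in Step 3 satisfies
$\mu\norm{q'-q}^2\le\norm u\norm\Delta$.
\end{itemize}
\end{proposition}
\begin{proof}
The case $u=0$ is trivial, so let $u\ne0$. We begin with an energy inequality. Stop after any
pass, at clock value $t$. For the analysis only, close all epochs that are still open.

Fix $F$ and number its epochs by $l$. We apply Lemma~\ref{lm:path} in $\KK_F$. Take for
$(x_l,g_l,s_l,h_l)$ the opening values of $(\xi_F,g_F,s_F,h_F)$, and for $(\tau_l,v_l)$ the
closing values of $(\tau_F,\bar v_F)$. If $F\notin\GG$, case (a) applies, and the rule for
$h_{l+1}$ follows from Lemma~\ref{lm:grid}(a). If $F\in\GG$, case (b) applies, and the rule holds
because $h_l$ is the clock value. Thus the terms $\inner{g^+-g}{\bar v}$ in \eqref{eq:work} have
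a nonnegative sum over the epochs of $F$.

Next apply Lemma~\ref{lm:path}(a) to $A_i$, on the intervals into which the solves of block $i$
divide $[t,1]$. At the start of an interval, take $(x_l,g_l,v_l)$ to be the current
$(x_i,a_i,v_i)$, take $s_l=h_l$ to be the number $s$ of Step 2, and take $p_l=a_i+s\alpha_i$; see
Lemma~\ref{lm:inv}(b). The interval has length at most $s$, because a member of $\FF_i$ with
$N_F=\bar N_i$ closes an epoch at the next point of $\Gamma_{\bar N_i}$. The rule for $h_{l+1}$
again follows from Lemma~\ref{lm:grid}(a). We obtain $\int_t^1\inner{\alpha_i}{v_i}\ge0$.

Take the inner product of \eqref{eq:bal} with $v$, integrate, and sum \eqref{eq:work} over all
epochs. Since each $\zeta_F$ starts at $0$, the two preceding paragraphs give
\begin{align}\label{eq:energy}
\frac\eta2\sum_{F\in\FF}\norm{\zeta_F}^2+\frac14\sum_{\text{Newton epochs}}\Theta
\le-\int_t^1\big(\inner uv+\mu\norm v^2\big)\le\frac{\norm u^2}{4\mu}.
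\end{align}

(a) Call an epoch of $D_i$ \emph{saturated} if it closes with $\omega_{D_i}=\eta$. Write
$N=N_{D_i}$, $\sigma=\sigma_{D_i}$ and $\kappa=\kappa_{D_i}$. An epoch has length at most $2/N$,
so the times at which $\kappa=\ukappa_i$ contribute at most $\eta/2$ to $\omega_{D_i}$. In a
saturated epoch, the times at which $\kappa>\ukappa_i$ therefore contribute at least $\eta/2$. At
those times Lemma~\ref{lm:inv}(c) gives $\gamma_i>0$ and
$\norm{v_i-\zeta_{D_i}}\ge\ukappa_i/\gamma_i$. By \eqref{eq:par}, \eqref{eq:budget} and
$\eta=\mu/16$,
\[
\Theta\ge\frac\eta2\Big(\frac{\ukappa_i}{\gamma_i}\Big)^2
=\frac{\eta^3N^2}{800\,m_i^2\sigma^2}
\ge\frac{64\norm u^2}{800\,\eta N}\ge\frac{\norm u^2}{\mu N}.
\]
By \eqref{eq:energy}, $D_i$ never has more than $N_{D_i}$ saturated epochs.

Every other epoch of $D_i$ ends at a point of $\Gamma_{N_{D_i}}\setminus\{1\}$. For a forward $F$
the two closing conditions coincide, so all its epochs end in $\Gamma_{N_F}\setminus\{1\}$. This
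bounds the number of epochs. Termination follows, since each pass closes an epoch. The grids are
nested, so block $i$ is solved only at the $\bar N_i$ nonzero points of $\Gamma_{\bar N_i}$ and at
the ends of saturated epochs of $D_i$. This makes at most $2\bar N_i$ calls of $\mathtt{TwoSolve}$.

(b) The last epoch of $F$ has $t_F=\tau_F\le s_F\le h_F\le t_F$, so these numbers are equal. By
the last claim of Lemma~\ref{lm:path}, the final value of $g_F$ is $F(q^+)$. The same argument for
$A_i$ gives $a^+\in\bA(q^+)$. Integrating \eqref{eq:bal} over $[0,1]$ and using \eqref{eq:imp}, we
find
\[
u^+=-\eta\sum_{F\in\FF}\zeta_F
=-\eta\Big(\zeta_L+\sum_i\zeta_{B_i}+\sum_i\zeta_{C_i}+\sum_i\zeta_{D_i}\Big).
\]
Within each of the last three sums the terms are orthogonal. Hence
$\norm{u^+}^2\le4\eta^2\sum_F\norm{\zeta_F}^2$. Now \eqref{eq:stage} follows from
\eqref{eq:energy} at $t=0$, because $\int_0^1v=\Delta$, $\int_0^1\norm v^2\ge\norm\Delta^2$ and
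$8\eta=\mu/2$.

(c) By the Cauchy--Schwarz inequality and \eqref{eq:energy} at $t=0$, we have
$\mu\norm{q'-q}^2\le\mu\int_0^1\norm v^2\le-\inner u\Delta$.
\end{proof}

We turn to Algorithm~\ref{alg:main}. By Proposition~\ref{pr:two}, $a^0\in\bA(q^0)$.
Proposition~\ref{pr:stage} then shows that the algorithm is well defined and that
$r^k\in\bT(q^k)$ for all $k$. Let $\bar q$ be the projection of $\qin$ onto $\ZZ$, and put
\[
R:=\norm{\bar q-\qin},\qquad e^k:=r^k+\mu_k(q^k-\qin),\qquad
\delta_k:=\frac{\norm{e^k}}{\mu_k},\qquad d_k:=\norm{q^k-\qin}.
\]

\begin{lemma}\label{lm:init}
We have $\delta_0\le d_0/2$ and $\mu_0\le\hat\mu\,(1+3mR/\hat\mu)^2$.
\end{lemma}
\begin{proof}
The sum of the forward components is $\Lambda$-Lipschitz. Applying Lemma~\ref{lm:taylor} in each
block, we get
\begin{align}\label{eq:Pi}
\Big\|\sum_FF(q)-\Pi(q)\Big\|\le\Lambda\norm{q-\qin}+\frac m2\norm{q-\qin}^2
\qquad\forall q\in\KK .
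\end{align}
We have $e^0=\sum_FF(q^0)-\Pi(q^0)$, and Proposition~\ref{pr:two} gives
$\mu_0\ge\max\{4\Lambda,2md_0\}$. So \eqref{eq:Pi} yields $\norm{e^0}\le\mu_0d_0/2$.

By Algorithm~\ref{alg:two}, $\mu_0=\max\{\hat\mu,2m\norm{\hat q-\qin}\}$, where $\hat q$ is the
zero of the $\hat\mu$-strongly monotone operator $\bA+\Pi+\hat\mu(\cdot-\qin)$. By \eqref{eq:Pi}
and $0\in\bT(\bar q)$, this operator has a value at $\bar q$ of norm at most
$\Lambda R+mR^2/2+\hat\mu R$. Hence $\norm{\hat q-\qin}\le9R/4+mR^2/(2\hat\mu)$, and the bound on
$\mu_0$ follows.
\end{proof}

\begin{proposition}\label{pr:outer}
For all $k\ge0$,
\begin{align}
&\delta_k^2+\frac23\sum_{j<k}\delta_j^2\le\frac{d_k^2}4,\label{eq:tel}\\
&\max\big\{d_k,\ \norm{q^k-\bar q},\ \norm{r^k}/\mu_k\big\}\le R+\delta_k\le2R .\label{eq:bounds}
\end{align}
\end{proposition}
\begin{proof}
Consider the stage that produces $q^{k+1}$, and let $\mu=\mu_{k+1}$. Its input is
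$u=e^k-\mu(q^k-\qin)$, and $u^+=e^{k+1}$. Also $\norm{e^k}/\mu=2\delta_k$ and
$2\inner{q^k-\qin}\Delta=d_{k+1}^2-d_k^2-\norm\Delta^2$. Dividing \eqref{eq:stage} by $\mu^2$, we
get
\[
\delta_{k+1}^2\le\frac{d_{k+1}^2-d_k^2}4+\delta_k\norm\Delta-\frac34\norm\Delta^2
\le\frac{d_{k+1}^2-d_k^2}4+\frac{\delta_k^2}3 .
\]
Inequality \eqref{eq:tel} follows by induction, starting from Lemma~\ref{lm:init}.

Let $J:=J_{\bT/\mu_k}$. Since $0\in\bT(\bar q)$, monotonicity gives
$\inner{p-Jp}{Jp-\bar q}\ge0$, and so
\[
\norm{Jp-\bar q}^2+\norm{p-Jp}^2\le\norm{p-\bar q}^2\qquad\forall p\in\KK .
\]
For $p=\qin+e^k/\mu_k=q^k+r^k/\mu_k$ we have $Jp=q^k$. This bounds $\norm{q^k-\bar q}$ and
$\norm{r^k}/\mu_k$ by $R+\delta_k$. For $p=\qin$ we get $\norm{J\qin-\qin}\le R$. Since $J$ is
nonexpansive, $\norm{q^k-J\qin}\le\delta_k$, and hence $d_k\le R+\delta_k$. Finally,
\eqref{eq:tel} gives $2\delta_k\le d_k\le R+\delta_k$, that is, $\delta_k\le R$.
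\end{proof}

For $\varepsilon>0$, let $k_\varepsilon$ be the least integer $k\ge0$ with
$2^k\ge2\mu_0R/\varepsilon$, and define
\[
Q_F(\varepsilon):=\begin{cases}
\lambda_FR/\varepsilon,&F\text{ forward},\ F\notin\GG,\\
(\lambda_FR/\varepsilon)^{1/2},&F\text{ forward},\ F\in\GG,\\
(m_iR^2/\varepsilon)^{2/5},&F=D_i\notin\GG,\\
(m_iR^2/\varepsilon)^{2/7},&F=D_i\in\GG .
\end{cases}
\]
By Lemma~\ref{lm:init}, $k_\varepsilon$ is logarithmic in $\hat\mu R/\varepsilon$ and
$1+mR/\hat\mu$.

\begin{theorem}[Strong convergence and complexity of Algorithm~\ref{alg:main}]\label{th:main}
Assume \emph{(A1)--(A6)}. Write the iterates of Algorithm~\ref{alg:main} as
$q^k=(x_1^k,\dots,x_n^k,w_1^k,\dots,w_{n-1}^k)$, and put
\[
z^k:=x_n^k,\qquad w_n^k:=-\sum_{i<n}G_i^*w_i^k,\qquad
y_i^k:=a_i^k+(B_i+C_i+D_i)(x_i^k)\in T_i(x_i^k).
\]
\begin{itemize}
\item[\emph{(a)}] The sequence $(q^k)$ converges strongly to $\bar q$, and so does the sequence of
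all points produced in Step~3 of the stages. In particular, there is
$(\bar z,\bar w_1,\dots,\bar w_{n-1})\in\mathcal S$ such that, in norm,
\[
z^k\to\bar z,\qquad x_i^k\to G_i\bar z,\qquad w_i^k\to\bar w_i,\qquad y_i^k\to\bar w_i
\qquad(i=1,\dots,n).
\]
\item[\emph{(b)}] For all $k\ge0$ we have $\norm{q^k-\bar q}\le2R$ and
\[
\norm{r^k}=\Big(\sum_{i=1}^n\norm{y_i^k-w_i^k}^2
+\sum_{i=1}^{n-1}\norm{x_i^k-G_iz^k}^2\Big)^{1/2}\le2^{1-k}\mu_0R .
\]
Thus $(q^k,r^k)$ is an $\varepsilon$-solution for every $k\ge k_\varepsilon$.
\item[\emph{(c)}] There is an absolute constant $c$ with the following property. For every
$\varepsilon>0$, the total work needed to produce $(q^{k_\varepsilon},r^{k_\varepsilon})$ consists
of at most
\[
c\,\big(1+k_\varepsilon+Q_F(\varepsilon)\big)
\]
evaluations of each $F\in\FF$ (and of $F'$, if $F=D_i$), and at most
\[
c\,\Big(1+k_\varepsilon+\max_{F\in\FF_i}Q_F(\varepsilon)\Big)
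\]
resolvents of the form \eqref{eq:res} in each block $i$.
\end{itemize}
\end{theorem}
\begin{proof}
Item (b) follows from \eqref{eq:T}, \eqref{eq:bounds} and $\mu_k=2^{-k}\mu_0$. We also record a
bound on the stage inputs. The stage that produces $q^{k+1}$ has $u=(r^k+e^k)/2$, so
\eqref{eq:bounds} gives
\begin{align}\label{eq:u}
\norm u\le\tfrac12(2\mu_kR+\mu_kR)=3\mu_{k+1}R .
\end{align}

(a) By \eqref{eq:tel} and \eqref{eq:bounds}, $\sum_k\delta_k^2<\infty$. Hence $\delta_k\to0$ and
$\limsup d_k\le R$. Since $r^k\in\bT(q^k)$ and $r^k\to0$, every weak cluster point of the bounded
sequence $(q^k)$ lies in $\ZZ$. Its distance to $\qin$ is at most $R$, so it equals $\bar q$. Thus
$q^k$ converges weakly to $\bar q$, and
\[
\limsup_k\norm{q^k-\bar q}^2
=\limsup_k\big(d_k^2-2\inner{q^k-\qin}{\bar q-\qin}+R^2\big)\le0 .
\]
By Proposition~\ref{pr:stage}(c) and \eqref{eq:u}, the points $q'$ of the stage that starts at
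$q^k$ satisfy $\norm{q'-q^k}^2\le3R\norm{q^{k+1}-q^k}\to0$. The remaining limits follow from the
description of $\ZZ$ after \eqref{eq:T} and from $y_i^k-w_i^k\to0$.

(c) The computation of $(q^0,r^0)$ uses at most two evaluations of each component, one of each
$D_i'$, and two resolvents in each block. This settles the case $k_\varepsilon=0$. Otherwise, the
minimality of $k_\varepsilon$ gives
\begin{align}\label{eq:mu}
\frac1{\mu_k}\le\frac{4R}\varepsilon\,2^{-(k_\varepsilon-k)}\qquad(1\le k\le k_\varepsilon).
\end{align}
In the stage that produces $q^k$, either $N_F=1$ or the number $N:=N_F/2$ violates
\eqref{eq:budget}. In the latter event, $\eta=\mu_k/16$ and \eqref{eq:u} give, in the four cases of
the definition of $Q_F$,
\[
N<\frac{32\lambda_F}{\mu_k},\qquad N^2<\frac{64\lambda_F}{\mu_k},\qquad
N^{5/2}<\frac{3\cdot2^{12}m_iR}{\mu_k},\qquad N^{7/2}<\frac{3\cdot2^{13}m_iR}{\mu_k}.
\]
By \eqref{eq:mu}, in all cases
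\[
N_F\le1+c'\,Q_F(\varepsilon)\,2^{-\frac27(k_\varepsilon-k)}
\]
with an absolute constant $c'$. By Proposition~\ref{pr:stage}(a), this stage uses at most $4N_F$
evaluations of $F$, $2N_{D_i}$ evaluations of $D_i'$, and $4\max_{F\in\FF_i}N_F$ resolvents in
block $i$. The values $F(q^k)$ needed for $r^k$ and for the next stage are the final values of
$g_F$, so they cost nothing more. Summing over $k=1,\dots,k_\varepsilon$ completes the proof.
\end{proof}

\begin{remark}[Optimality]\label{rm:lower}
None of the exponents in the evaluation counts of Theorem~\ref{th:main} can be lowered by a
deterministic method. The following worst-case lower bounds are known in sufficiently high
dimension, and each concerns a special case of \eqref{eq:prob}. From a point within distance $R$
of a solution, reaching a residual $\varepsilon$ requires
\begin{itemize}
\item $\Omega(\ell R/\varepsilon)$ evaluations for a monotone $\ell$-Lipschitz
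equation~\cite{yr};
\item $\Omega(R/(\beta\varepsilon))$ evaluations for a $\beta$-cocoercive equation~\cite{pr};
\item $\Omega((\lambda R/\varepsilon)^{1/2})$ evaluations for the $\lambda$-Lipschitz gradient of a
convex quadratic function, and $\Omega(\norm GR/\varepsilon)$ products with $G$ and $G^*$ for a
linear equation $Gz=b$~\cite{nem};
\item $\Omega((mR^2/\varepsilon)^{2/5})$ evaluations of $(D,D')$ for a monotone equation with an
$m$-Lipschitz derivative~\cite{jy}.
\end{itemize}
Finally, minimizing a convex function with an $m$-Lipschitz Hessian to accuracy $\delta$ requires
$\Omega((mR^3/\delta)^{2/7})$ second-order evaluations~\cite{ass}. For this problem,
Theorem~\ref{th:main}(b) and convexity give the accuracy $\delta=2R\varepsilon$, so the exponent
$2/7$ is sharp as well. We make no optimality claim for the additive term $k_\varepsilon$, for the
constant $c$, or for the number of resolvents.
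\end{remark}

\begin{remark}[Unknown norms]
Projective splitting needs no bound on the norms $\norm{G_i}$, whereas Algorithm~\ref{alg:main}
uses $\lambda_L\ge\norm L$. One can do without it by restarting. Begin with the guess
$\lambda_L=1$. Whenever $\delta_0\le d_0/2$ or one of the bounds of Proposition~\ref{pr:stage}
fails, double the guess and restart the algorithm. All these bounds can be checked while running,
and none fails once $\lambda_L\ge\norm L$. So there are at most
$\lceil\log_2\max\{1,\norm L\}\rceil$ restarts. The proofs of Proposition~\ref{pr:outer} and
Theorem~\ref{th:main} use $\lambda_L\ge\norm L$ only through these bounds, so the theorem holds for
the last run.
\end{remark}

\section{Two-solve procedure}\label{sec:two}

\noindent
{\bf Motivation.}
Let $\Psi$ be maximal monotone on $\HH$ and let $\zeta\in\HH$. For $\kappa>0$, let
$v(\kappa):=J_{\Psi/\kappa}(\zeta)$ be the unique solution of
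\[
0\in\Psi(v)+\kappa(v-\zeta).
\]
The bisections in~\cite{alves,jy,ms} enforce a two-sided relation between the proximal parameter
and the length of the step. Our analysis needs less. Lemma~\ref{lm:epoch} needs $\kappa$ to be
large compared with the step. Proposition~\ref{pr:stage}(a) needs the step to exceed a \emph{fixed}
threshold whenever $\kappa$ is above its default value. One trial step is enough to secure both.

\begin{algo}[$\mathtt{TwoSolve}(\Psi,\zeta,\ukappa,\gamma)$, where $\ukappa>0$ and
$\gamma\ge0$]\label{alg:two}
Compute $v(\ukappa)$ and set $\kappa=\max\{\ukappa,\ \gamma\norm{v(\ukappa)-\zeta}\}$. Return
$(\kappa,v(\kappa))$.
\end{algo}

The comparison of two resolvents in the next proof is standard; cf.~\cite[Lemma 4.3]{ms}.

\begin{proposition}\label{pr:two}
Algorithm~\ref{alg:two} computes at most two resolvents. Its output $(\kappa,v)$ satisfies
$0\in\Psi(v)+\kappa(v-\zeta)$ and $\kappa\ge\max\{\ukappa,\gamma\norm{v-\zeta}\}$. If
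$\kappa>\ukappa$, then $\gamma\norm{v-\zeta}\ge\ukappa$.
\end{proposition}
\begin{proof}
Everything is clear if $\kappa=\ukappa$. Otherwise put $\hat d:=v(\ukappa)-\zeta$ and $d:=v-\zeta$,
so that $\kappa=\gamma\norm{\hat d}>\ukappa$. Monotonicity of $\Psi$ and the Cauchy--Schwarz
inequality give
\[
0\ge\inner{\kappa d-\ukappa\hat d}{d-\hat d}
\ge\big(\kappa\norm d-\ukappa\norm{\hat d}\big)\big(\norm d-\norm{\hat d}\big).
\]
If $\norm d>\norm{\hat d}$, both factors are positive. If $\kappa\norm d<\ukappa\norm{\hat d}$, both
are negative. Neither is possible, so $(\ukappa/\kappa)\norm{\hat d}\le\norm d\le\norm{\hat d}$.
Multiplying by $\gamma$ gives $\ukappa\le\gamma\norm d\le\kappa$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{acs} A. Alotaibi, P. L. Combettes and N. Shahzad. Solving coupled composite monotone
inclusions by successive Fej\'er approximations of their Kuhn--Tucker set.
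\emph{SIAM J. Optim.} 24 (2014).

\bibitem{alves} M. M. Alves. Projective splitting with backward, half-forward and proximal-Newton
steps. arXiv:2208.10680.

\bibitem{ams} M. M. Alves, R. D. C. Monteiro and B. F. Svaiter. Regularized HPE-type methods for
solving monotone inclusions with improved pointwise iteration-complexity bounds.
\emph{SIAM J. Optim.} 26 (2016).

\bibitem{anm} M. M. Alves, J. E. Navarro Caballero and R. T. Marcavillaca. An inexact inertial
projective splitting algorithm with strong convergence. arXiv:2507.05382.

\bibitem{aps} M. M. Alves, J. M. Pereira and B. F. Svaiter. A search-free $O(1/k^{3/2})$ homotopy
inexact proximal-Newton extragradient algorithm for monotone variational inequalities.
arXiv:2308.05887.

\bibitem{ass} Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for
smooth convex optimization. \emph{Math. Program.} 178 (2019).

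\bibitem{book} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{bc} M. N. B\`ui and P. L. Combettes. Multivariate monotone inclusions in saddle form.
\emph{Math. Oper. Res.} 47 (2022).

\bibitem{bss} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter. $\varepsilon$-enlargements of
maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise
Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.

\bibitem{coz} Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained
nonconvex-nonconcave min-max optimization and comonotone inclusion. \emph{ICML}, 2024.

\bibitem{es} J. Eckstein and B. F. Svaiter. General projective splitting methods for sums of
maximal monotone operators. \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{jy} R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for
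monotone inclusion problems. arXiv:2609.30212.

\bibitem{je} P. R. Johnstone and J. Eckstein. Convergence rates for projective splitting.
\emph{SIAM J. Optim.} 29 (2019).

\bibitem{kgd} D. Kamzolov, A. Gasnikov and P. Dvurechensky. On the optimal combination of tensor
optimization methods. arXiv:2002.01004.

\bibitem{kb} D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave
bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms.
arXiv:2411.14601.

\bibitem{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159 (2016).

\bibitem{lo} G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone
variational inequalities. arXiv preprint, 2021.

\bibitem{machado} M. Pent\'on Machado. On the complexity of the projective splitting and Spingarn's
methods for the sum of two maximal monotone operators. arXiv:1707.08655.

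\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of a Newton proximal
extragradient method for monotone variational inequalities and inclusion problems.
\emph{SIAM J. Optim.} 22 (2012).

\bibitem{nem} A. S. Nemirovsky. Information-based complexity of linear operator equations.
\emph{J. Complexity} 8 (1992).

\bibitem{ng} N. T. Nguyen and A. Gasnikov. Sliding methods for H\"older-smooth convex--concave
minimax optimization with bilinear coupling. arXiv:2608.03846.

\bibitem{pr} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations.
\emph{ICML}, 2022.

\bibitem{ss} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point
algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7 (1999).

\bibitem{yr} T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax
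problems with $O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.

\bibitem{hz} H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin. Matching higher-order oracle
complexity for smooth monotone variational inequalities. arXiv:2609.13462.

\bibitem{xz} X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang. Optimal high-order methods for
solving monotone variational inequalities. arXiv:2609.23557.

\end{thebibliography}
\end{document}
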